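# Bayes-optimal learning of sequence multi-index models: A short proof by varying the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formula of Troiani, Cui, Dandi, Krzakala and Zdeborová for the Bayes-optimal errors of sequence multi-index models. Revealing a random direction orthogonal to the weights lowers the dimension of the problem by exactly one, and the maximum-entropy inequality bounds the information that this direction carries. This yields a single comparison between models of different dimensions, from which both bounds on the mutual information follow. Convergence of the overlap is then a consequence of the formula. The proof uses no adaptive interpolation, no Hamilton–Jacobi equation, no concentration of the free energy and no derivative of the link function. We also correct the printed statement, and show by a counterexample that its two variational parameters must be exchanged.

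## 1 Introduction

Attention networks with low-rank weights see a sequence of tokens only through a few linear projections. Troiani et al. (2025) used this fact to place them in the class of *sequence multi-index* (SMI) models,

$$y_W(x)=g\Big(\frac{Wx}{\sqrt D}\Big),\qquad W\in\mathbb R^{P\times D},\quad x\in\mathbb R^{D\times M},\quad g:\mathbb R^{P\times M}\to\mathbb R^K. \tag{1}$$

Their main result, Theorem 2.1, expresses the best errors achievable from $N\approx\alpha D$ samples through a variational problem over $P\times P$ matrices. Its proof is a reduction to the adaptive interpolation arguments of Aubin et al. (2018) and Barbier et al. (2019). Those arguments prove concentration of the free energy, deduce concentration of the overlap, and solve differential equations for the interpolation paths. Further perturbed models are then needed to reach the errors. Here we replace these steps by a direct use of the rotational invariance of the Gaussian prior.

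**Lowering the dimension by one –** Let $v$ be a standard Gaussian vector orthogonal to the rows of the target weights. A statistician who is given $v$ faces the same problem in one dimension fewer. The increment of the mutual information in the dimension is therefore exactly the information that the data carry about $v$. Bounding the posterior entropy of $v$ by that of a Gaussian produces the function

$$\kappa(Q)=-\tfrac12\log\det(\mathbf 1-Q)-\tfrac12\operatorname{Tr}Q \tag{2}$$

of the overlap $Q$. This is the contribution of the prior to the replica formula.

**Main contributions –**

- We prove one inequality between models of different dimensions (Proposition B.1). Comparison with an empty model bounds the mutual information from below. Comparison with a much larger model without samples bounds it from above. The overlap is allowed to depend on the data throughout.
- We obtain the prediction and estimation errors from the same increments, for every bounded continuous $g$. The limits hold in $L^1$ and without side information.
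- We show that the formula must be read as a supremum over the overlap and an infimum over its conjugate.

Apart from textbook facts, the only results we quote are the two derivative formulas (9) for a Gaussian channel.

### Further related works

**Adaptive interpolation –** The method of Barbier and Macris (2019) was applied to one index by Barbier et al. (2019), and to several indices by Aubin et al. (2018). The latter proof rests on a technical assumption, which its authors note can be avoided by later refinements of the method. Concentration of matrix overlaps is treated by Barbier (2021).

**Convexity and Hamilton–Jacobi equations –** Chen and Xia (2021) treat generalized linear models with a scalar overlap through a Hamilton–Jacobi equation, again using concentration of the free energy. For tensors observed in Gaussian noise, Chen et al. (2022) handle non-convex interactions. Camilli et al. (2026, Appendix B) give a very short proof for such models, from two tangent inequalities. Both use joint convexity of the free energy in the strengths of Gaussian channels. The number of samples in (1) is not a parameter of that kind.

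**Cavity arguments –** Several ingredients below are borrowed. Summing increments in the system size is the scheme of Aizenman et al. (2003), used in inference by Coja-Oghlan et al. (2018) and Lelarge and Miolane (2019). Our lower bound is an information-theoretic version of it. Reeves and Pfister (2019) study increments in the number of samples for the linear model. Decorrelation by weak side information goes back at least to Montanari (2008). The polynomial approximation in Lemma A.3 is standard for spin glasses (Panchenko, 2013). To our knowledge, the use of the orthogonal direction and the upper bound by comparison with a larger model are new.

## 2 Statistical limits of learning SMI models

### 2.1 The Bayes-optimal setting

Let $W^\star$, the inputs $x^\mu$ and the noises $\zeta^\mu\in\mathbb R^K$ be independent, with i.i.d. standard Gaussian entries. The data are

$$\mathcal D=\{(x^\mu,y^\mu)\}_{\mu\le N},\qquad y^\mu=y_{W^\star}(x^\mu)+\sqrt\Delta\,\zeta^\mu .$$

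Troiani et al. (2025, Assumptions 1 and 2) take $g$ bounded and $\mathcal C^2$, with a noise $\Delta>0$ that is eventually sent to zero. We assume only that $g$ is bounded and continuous. This covers their deep attention networks, whose output is a softmax. We fix any $\Delta>0$, and treat $\Delta\to0$ in Corollary 2.2.

Write $\|\cdot\|$ for the Frobenius norm, $x$ for a fresh input and $W$ for a posterior sample. The optimal errors are

$$\mathcal E^{\rm pred}_D=\mathbb E_x\big\|y_{W^\star}(x)-\mathbb E_W[y_W(x)\mid\mathcal D]\big\|^2,\qquad 
\mathcal E^{\rm est}_D=\frac1{D^2}\big\|W^{\star\top}W^\star-\mathbb E_W[W^\top W\mid\mathcal D]\big\|^2 .$$

**Asymptotic limit –** We let $D\to\infty$ with $N/D\to\alpha\in(0,\infty)$, keeping $P,M,K$ fixed.

### 2.2 The optimal errors

Throughout, $Q$ ranges over symmetric $P\times P$ matrices with $0\preceq Q\preceq\mathbf 1$, and $\hat Q$ over positive semidefinite ones. We set $\kappa(Q)=+\infty$ when $\mathbf 1-Q$ is singular. For independent standard Gaussian $\xi,Z\in\mathbb R^{P\times M}$ and $\zeta\in\mathbb R^K$, define

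$$Y=g\big(\sqrt Q\,\xi+\sqrt{\mathbf 1-Q}\,Z\big)+\sqrt\Delta\,\zeta,\qquad H(Q)=h(Y\mid\xi),\qquad J(Q)=H(Q)-\tfrac K2\log(2\pi e\Delta),$$

where $h$ is differential entropy. The replica potential is

$$f(Q,\hat Q)=-\tfrac12\operatorname{Tr}(Q\hat Q)-\tfrac12\log\det(\mathbf 1+\hat Q)+\tfrac12\operatorname{Tr}\hat Q-\alpha H(Q). \tag{3}$$

We can write $f=\Lambda-\kappa-\alpha H$, where

$$\Lambda(Q,\hat Q)=\kappa(Q)+\tfrac12\operatorname{Tr}\hat Q(\mathbf 1-Q)-\tfrac12\log\det(\mathbf 1+\hat Q)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i) \tag{4}$$

and the $\lambda_i\geq0$ are the eigenvalues of $(\mathbf 1+\hat Q)(\mathbf 1-Q)$. Thus $\Lambda\ge0$, with equality exactly when $\mathbf 1+\hat Q=(\mathbf 1-Q)^{-1}$. Solving $\sup_Q\inf_{\hat Q}f$ therefore amounts to minimizing

$$\Phi(Q)=\kappa(Q)+\alpha J(Q).$$

**Theorem 2.1.** *The mutual information satisfies*

$$\frac1D\,I(W^\star;\mathcal D)\longrightarrow\min_Q\Phi(Q). \tag{5}$$

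*Equivalently, the free entropy $-\frac1Dh(y^1,\dots,y^N\mid x^1,\dots,x^N)$ converges to $\sup_Q\inf_{\hat Q}f$. If this problem has a unique global extremizer $(Q^\star,\hat Q^\star)$, then, in $L^1$,*

$$\mathcal E^{\rm pred}_D\longrightarrow\mathbb E\Big[\|g(\xi)\|^2-g(\xi)\cdot g\Big(Q^\star\xi+\sqrt{\mathbf 1-(Q^\star)^2}\,Z\Big)\Big], \tag{6}$$

$$\mathcal E^{\rm est}_D\longrightarrow P-\|Q^\star\|^2. \tag{7}$$

The whole proof is in Appendices A and B.

**Vanishing noise –** Up to a constant, $\Phi$ equals $\Phi_\Delta(Q)=\kappa(Q)-\alpha I(\xi;Y)$. For $Q\prec\mathbf 1$ this is also well defined at $\Delta=0$.

**Corollary 2.2.** *Suppose that every minimizing sequence of $\Phi_0$ in $\{Q\prec\mathbf 1\}$ converges to the same $Q^\star$. Suppose also that either $Q^\star\prec\mathbf 1$, or $\Phi_\Delta$ has a unique minimizer for all small $\Delta>0$. Then (6) and (7) hold in $L^1$ as $D\to\infty$ followed by $\Delta\to0$.*

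**Relation to the printed statement –** Theorem 2.1 is the theorem of Troiani et al. (2025) with four corrections. The first three are misprints or normalizations.

1. The entropy enters (3) with a minus sign, the channel variance is $\mathbf 1-Q$, and the matrix terms carry traces. This agrees with their Appendix D.
2. The two arguments of $g$ in (6) have cross-covariance $Q^\star$, where the printed formula has $\sqrt{Q^\star}$.
3. The estimation error concerns the normalized $D\times D$ matrix $W^\top W/D$, since $WW^\top/D\to\mathbf 1$ whatever the data. The printed constant $1$ is then $P$.

The fourth is substantive. The printed problem is $\sup_{\hat Q}\inf_Qf$, whereas the replica computation in their Appendix D.5 gives $\sup_Q\inf_{\hat Q}f$. The latter is the correct one in general.

**Proposition 2.3.** *(a) Suppose that $H$ is concave and differentiable on $\{0\preceq Q\prec\mathbf 1\}$. If $\sup_{\hat Q}\inf_Qf$ has a unique extremizer, then (6) and (7) hold at that extremizer.*

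*(b) For every $\Delta>0$, there are a bounded smooth $g$ and an $\alpha$ such that $\sup_{\hat Q}\inf_Qf$ has the unique extremizer $(0,0)$, but $\limsup_D\mathbb E\,\mathcal E_D^{\rm est}<P$.*

Corollary 2.2 and Proposition 2.3 are proved in Appendices C and D. Neither is used in the proof of the theorem.

## 3 Discussion and conclusions

Interpolation at fixed dimension leaves a remainder with no definite sign, and concentration of the overlap is used to remove it. When the dimension varies too, the remainder acquires the term $\kappa(Q)$, with a weight that we can make as large as we like. It can then be bounded for each value of $Q$ separately. This is why fluctuations of the overlap with the data never have to be estimated.

The argument has two limitations. It needs rotational invariance, so it does not reach the general product priors that adaptive interpolation covers. It also takes $\Delta\to0$ only after $D\to\infty$, as the original proof does.

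## References

- M. Aizenman, R. Sims, S. Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.
- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451.
- J. Barbier (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* 10. arXiv:1904.02808.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116. arXiv:1708.03395.
- J. Barbier, N. Macris (2019). The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields* 174. arXiv:1705.02780.
- F. Camilli, P. Contucci, E. Mingione (2026). Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.
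- H.-B. Chen, J.-C. Mourrat, J. Xia (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.
- H.-B. Chen, J. Xia (2021). Free energy of multi-layer generalized linear models. arXiv:2108.12615.
- A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* 333. arXiv:1611.00814.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- M. Lelarge, L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields* 173.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- D. Panchenko (2013). *The Sherrington–Kirkpatrick Model.* Springer.
- M. Payaró, D. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55.
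- G. Reeves, H. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.
- E. Troiani, H. Cui, Y. Dandi, F. Krzakala, L. Zdeborová (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks: High-dimensional asymptotics and sharp thresholds. arXiv:2502.00901.

## Appendix A. Three increments of the mutual information

### A.1 A family of models

For $D\ge P$, write $W^\star/\sqrt D=AU$ with $A=(W^\star W^{\star\top}/D)^{1/2}$. Then $U$ is uniform among matrices with orthonormal rows, it is independent of $A$, and

$$\mathbb E\|A-\mathbf 1\|^2\le\mathbb E\|A^2-\mathbf 1\|^2=P(P+1)/D. \tag{8}$$

We keep the law of $A$ fixed and let the dimension of $U$ vary. Fix $\hat Q\succ0$. For integers $d\ge P$, $n\ge0$ and real $t\ge0$, the *model $(d,n,t)$* draws $U\in\mathbb R^{P\times d}$ uniformly subject to $UU^\top=\mathbf 1$, independently of $A$. Its observations $\mathcal F$ consist of:

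- $n$ samples $\big(x^\mu,\ g(AUx^\mu)+\sqrt\Delta\,\zeta^\mu\big)$, with $x^\mu\in\mathbb R^{d\times M}$ standard Gaussian;
- the side information $S=\sqrt t\,\hat Q^{1/2}U+G$, with $G$ standard Gaussian.

Set $\mathcal I(d,n,t)=I(A,U;\mathcal F)$, so that $\mathcal I(D,N,0)=I(W^\star;\mathcal D)$. We write

$$\partial_d\mathcal I=\mathcal I(d,n,t)-\mathcal I(d-1,n,t),\qquad \partial_n\mathcal I=\mathcal I(d,n+1,t)-\mathcal I(d,n,t).$$

Brackets $\langle\cdot\rangle$ denote the average over independent posterior samples $(A_i,U_i)$ given $\mathcal F$. Define

$$m=\langle U_1\rangle,\qquad Q_{\mathcal F}=mm^\top,\qquad T=\langle U_1^\top U_1\rangle,\qquad \delta=\mathbb E\big\langle\|U_1U_2^\top-Q_{\mathcal F}\|^2\big\rangle .$$

Note that $0\preceq Q_{\mathcal F}\preceq\mathbf 1$, that $m^\top m\preceq T\preceq\mathbf 1$, and that $\operatorname{Tr}T=P$. Constants $C$ never depend on $D,d,n,t$.

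### A.2 Removing a dimension

For $d>P$, we generate $U$ in two steps. First draw $v\sim\mathcal N(0,\mathbf 1_d)$, then draw $U$ uniformly subject to $UU^\top=\mathbf 1$ and $Uv=0$. By rotational invariance $U$ has the correct law. Given $U$, the direction of $v$ is uniform in $\ker U$, and $\|v\|^2$ is an independent $\chi^2_d$ variable.

**Lemma A.1.** *The function $\mathcal I$ is concave in $d$, and for $d>P$,*

$$\partial_d\mathcal I=I(v;\mathcal F)\ \ge\ \mathbb E\,\kappa(Q_{\mathcal F})-\frac{P^2}{2(d-P)} .$$

*Proof.* Given $(A,U)$, the observations are independent of $v$. Hence

$$\mathcal I(d,n,t)=I(v,A,U;\mathcal F)=I(v;\mathcal F)+I(A,U;\mathcal F\mid v).$$

Given $v$, the components of the $x^\mu$ and of $S$ along $v$ are independent noise. The remaining components form the model $(d-1,n,t)$ in $v^\perp$. This proves the identity.

Next, $\mathbb E[vv^\top\mid\mathcal F]=\frac d{d-P}(\mathbf 1-T)$. Since the Gaussian maximizes entropy at a given second moment,

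$$I(v;\mathcal F)=h(v)-h(v\mid\mathcal F)\ge-\tfrac12\mathbb E\log\det\Big(\tfrac d{d-P}(\mathbf 1-T)\Big)=\mathbb E\,\kappa(T)+\frac P2-\frac d2\log\frac d{d-P}.$$

Here $\kappa(T)$ is given by (2), a sum over the eigenvalues of an increasing function that vanishes at $0$. Thus $\kappa(T)\ge\kappa(m^\top m)=\kappa(Q_{\mathcal F})$. The bound now follows from $\log\frac d{d-P}\le\frac P{d-P}$.

For concavity, let $d\ge P+2$. Draw independent standard Gaussian vectors $v,v'$, and then $U$ uniformly orthogonal to both. Each of $(v,U)$ and $(v',U)$ has the law above. The same chain rule and the independence of $v,v'$ give

$$\mathcal I(d,n,t)-\mathcal I(d-2,n,t)=I(v,v';\mathcal F)\ge I(v;\mathcal F)+I(v';\mathcal F)=2\,\partial_d\mathcal I .\qquad\square$$

### A.3 Adding side information

Let $X$ be a bounded random vector, $G$ an independent standard Gaussian vector, and $V_t=\operatorname{Cov}(X\mid\sqrt tX+G)$. Then (Guo et al., 2005; Payaró and Palomar, 2009)

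$$\frac{d}{dt}I(X;\sqrt tX+G)=\tfrac12\mathbb E\operatorname{Tr}V_t,\qquad \frac d{dt}\mathbb E\operatorname{Tr}V_t=-\mathbb E\|V_t\|^2. \tag{9}$$

**Lemma A.2.** *Let $L(Q)=\frac12\operatorname{Tr}\hat Q(\mathbf 1-Q)$. Then $\partial_t\mathcal I=\mathbb E\,L(Q_{\mathcal F})$ and $\int_0^\infty\delta^2\,dt\le C$.*

*Proof.* Apply (9) to the vector of entries of $X=\hat Q^{1/2}U$, conditionally on the samples. Since $\operatorname{Tr}V_t=2L(Q_{\mathcal F})$, this gives the first claim, and also $\int_0^\infty\mathbb E\|V_t\|^2dt\le\operatorname{Tr}\hat Q$.

We have $\langle U_1U_2^\top\rangle=Q_{\mathcal F}$ and $\langle\|U_1U_2^\top\|^2\rangle=\|T\|^2\le P$. Therefore

$$\delta=\mathbb E\big[\|T\|^2-\|m^\top m\|^2\big]\le2\sqrt P\;\mathbb E\|T-m^\top m\| .$$

The matrix $T-m^\top m$ is the sum of the posterior covariances of the $P$ rows of $U=\hat Q^{-1/2}X$. Its norm is thus at most $C\|V_t\|$, and $\delta^2\le C\,\mathbb E\|V_t\|^2$. $\square$

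### A.4 Adding a sample

**Lemma A.3.** *The function $J$ is continuous, $\mathcal I$ is concave in $n$, and $0\le\partial_n\mathcal I\le C$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$\big|\partial_n\mathcal I-\mathbb E\,J(Q_{\mathcal F})\big|\le\varepsilon+C_\varepsilon(\delta+1/D).$$

*Proof.* For a fresh sample $(x,y)$, the chain rule gives

$$\partial_n\mathcal I=h(y\mid x,\mathcal F)-h(\sqrt\Delta\,\zeta). \tag{10}$$

This is non-increasing in $n$, because conditioning reduces entropy.

Let $\mathcal B$ be a closed ball containing the range of $g$. For a law $\nu$ on $\mathcal B$, put $\Theta(\nu)=h(X+\sqrt\Delta\zeta)-h(\sqrt\Delta\zeta)\geq 0$, where $X\sim\nu$. The density $p$ of $X+\sqrt\Delta\zeta$ satisfies $|p\log p|(y)\le Ce^{-\|y\|^2/4\Delta}$. By dominated convergence, $\Theta$ is continuous on the weakly compact set of such laws, and hence bounded. Moreover:

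- $\partial_n\mathcal I=\mathbb E\,\Theta(\nu_x)$, where $\nu_x$ is the law of $g(A_1U_1x)$ given $(x,\mathcal F)$;
- $J(Q)=\mathbb E\,\Theta(\nu_{Q,\xi})$, where $\nu_{Q,\xi}$ is the law of $g(\sqrt Q\xi+\sqrt{\mathbf 1-Q}Z)$ given $\xi$.

By the Stone–Weierstrass theorem, $\Theta$ is a uniform limit of linear combinations of monomials $\nu\mapsto\prod_{i=1}^r\int\varphi_i\,d\nu$, with $\varphi_i$ continuous. It suffices to prove the continuity and the estimate with $\Theta$ replaced by one such monomial.

Let $\Gamma(\Sigma)=\mathbb E\prod_i\varphi_i(g(Z_i))$, where the stacked matrix $(Z_1;\dots;Z_r)$ has i.i.d. $\mathcal N(0,\Sigma)$ columns. This function is bounded and continuous on positive semidefinite matrices. By Fubini's theorem,

$$\mathbb E_x\Theta(\nu_x)=\langle\Gamma(\Sigma)\rangle,\qquad \mathbb E_\xi\Theta(\nu_{Q,\xi})=\Gamma(\Sigma_Q).$$

Here $\Sigma$ has blocks $A_iU_iU_j^\top A_j$, while $\Sigma_Q$ has diagonal blocks $\mathbf 1$ and off-diagonal blocks $Q$. Continuity in $Q$ follows.

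The matrices $\Sigma_Q$ form a compact set. So there is $\rho>0$ such that $|\Gamma(\Sigma)-\Gamma(\Sigma_{Q_{\mathcal F}})|\le\varepsilon$ whenever all the $\|A_i-\mathbf 1\|$ and all the $\|U_iU_j^\top-Q_{\mathcal F}\|$, $i\ne j$, are at most $\rho$. Each $A_i$ has the law of $A$. By (8) and Markov's inequality, this condition fails with probability at most $C(\delta+1/D)/\rho^2$. $\square$

## Appendix B. Proof of Theorem 2.1

### B.1 Comparing two models

**Proposition B.1.** *Let $\theta=(d,n,t)$ and $\theta'=(d',n',t')$ depend on $D$, with $(\theta'-\theta)/D\to(a,b,c)$. Suppose that $a>0$; the signs of $b$ and $c$ are arbitrary. Then*

$$\liminf_{D\to\infty}\frac{\mathcal I(\theta')-\mathcal I(\theta)}D\ \ge\ \min_Q\big\{a\kappa(Q)+bJ(Q)+cL(Q)\big\}.$$

*Proof.* We add the three increments along the segment from $\theta$ to $\theta'$. A small random shift lets us evaluate them under a common law of the overlap.

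Let $\ell=\lceil\sqrt D\rceil$, and let $\sigma,\sigma'$ be independent and uniform on $[0,\ell]$. For an integer $j\ge P$ and reals $u,s\ge0$, consider the model $(j,\lfloor u+\sigma\rfloor,s+\sigma')$. Averaging over $\sigma,\sigma'$, let $\bar{\mathcal I}(j,u,s)$ be its mutual information and $\pi_{j,u,s}$ the law of its overlap $Q_{\mathcal F}$. Three facts hold uniformly in the parameters.

1. For integer $u$, we have $|\bar{\mathcal I}-\mathcal I|\le C\ell$, since $\partial_n\mathcal I$ and $\partial_t\mathcal I$ are bounded.
2. Changing $u$ and $s$ by $O(1)$ changes $\pi_{j,u,s}$ by $O(1/\ell)$ in total variation, since this is true of the law of $(u+\sigma,s+\sigma')$.
3. By Lemma A.2, the average of $\delta$ over $\sigma'$ is at most $C/\sqrt\ell$.

The function $\bar{\mathcal I}$ is Lipschitz in $(u,s)$. For non-integer $u$, its derivative in $u$ is the average of $\partial_n\mathcal I$ over $\sigma'$ and over the sample sizes $\lfloor u\rfloor,\dots,\lfloor u\rfloor+\ell-1$. Lemmas A.2 and A.3, with facts 2 and 3, therefore give, uniformly,

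$$\partial_u\bar{\mathcal I}=\int J\,d\pi_{j,u,s}+o(1),\qquad \partial_s\bar{\mathcal I}=\int L\,d\pi_{j,u,s}.$$

Let $(j,u_j,s_j)$, for $d\le j\le d'$, be the points of the segment with integer first coordinate. To pass from the point $j-1$ to the point $j$, first increase the dimension, then move $u$, then move $s$. The last two displacements tend to $b/a$ and $c/a$. By Lemma A.1 and fact 2, the total change of $\bar{\mathcal I}$ is at least

$$\int\Big(\kappa+\frac baJ+\frac caL\Big)\,d\pi_{j,u_{j-1},s_{j-1}}-\frac{P^2}{2(j-P)}-o(1).$$

Bound the integrand by its minimum and sum over the $aD+o(D)$ steps. The errors add up to $O(\log D)+o(D)$, and fact 1 concludes the proof. $\square$

### B.2 The mutual information

Put $\phi(a,b)=\min_Q\{a\kappa(Q)+bJ(Q)\}$. The case $(a,b)=(1,\alpha)$ of the next statement is (5).

**Proposition B.2.** *If $d/D\to a>0$, $n/D\to b>0$ and $t=o(D)$, then $\mathcal I(d,n,t)/D\to\phi(a,b)$.*

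*Proof.* Since $\partial_t\mathcal I$ is bounded, we may take $t=0$. The model then does not depend on $\hat Q$, which we are free to choose.

*Lower bound.* Apply Proposition B.1 from $(P,0,0)$, where $\mathcal I=0$, to $(d,n,0)$.

*Upper bound.* Fix $0\prec Q_0\prec\mathbf 1$. Set $\hat Q=Q_0(\mathbf 1-Q_0)^{-1}$ and $\omega=\frac12\log\det(\mathbf 1+\hat Q)$. For an integer $k\ge1$, let $d'=d+kD$.

In the model $(d',0,d')$ there are no samples, and each column of $S$ has second moment $\mathbf 1+\hat Q$. The maximum-entropy inequality gives $\mathcal I(d',0,d')=h(S)-h(G)\le d'\omega$.

Apply Proposition B.1 from $(d,n,0)$ to $(d',0,d')$, in the direction $(k,-b,a+k)$. Since $\Lambda=\kappa+L-\omega$ by (4),

$$\begin{aligned}\limsup_D\frac{\mathcal I(d,n,0)}D&\le(a+k)\omega-\min_Q\big\{k\kappa-bJ+(a+k)L\big\}\\&=\max_Q\big\{a\big(\omega-L(Q)\big)+bJ(Q)-k\Lambda(Q,\hat Q)\big\}.\end{aligned}$$

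The first two terms are continuous on a compact set. The function $\Lambda(\cdot,\hat Q)$ is nonnegative, lower semicontinuous, and zero only at $Q_0$. As $k\to\infty$, the maximum therefore tends to

$$a\big(\omega-L(Q_0)\big)+bJ(Q_0)=a\kappa(Q_0)+bJ(Q_0).$$

By continuity, the infimum of this over $0\prec Q_0\prec\mathbf 1$ is $\phi(a,b)$. $\square$

### B.3 The overlap

From now on $\hat Q=\mathbf 1$. Let $\mathcal M$ be the set of minimizers of $\Phi$, a compact subset of $\{Q\prec\mathbf 1\}$. Set

$$\eta=\max_{\mathcal M}\kappa-\min_{\mathcal M}\kappa=\alpha\Big(\max_{\mathcal M}J-\min_{\mathcal M}J\Big).$$

Under the uniqueness hypothesis of Theorem 2.1, $\eta=0$. We keep track of $\eta$ only for Appendices C and D.

We claim that at $(D,N,t)$, for any $t=o(D)$,

$$\text{the limit points of }\partial_d\mathcal I\text{ lie in }\big[\min_{\mathcal M}\kappa,\max_{\mathcal M}\kappa\big],\text{ and those of }\partial_n\mathcal I\text{ in }\big[\min_{\mathcal M}J,\max_{\mathcal M}J\big]. \tag{11}$$

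Indeed, let $Q_\pm$ attain $\phi(1\pm\varepsilon,\alpha)$. By concavity in $d$ and Proposition B.2, every limit point $z$ of $\partial_d\mathcal I$ satisfies

$$\kappa(Q_+)\le\frac{\phi(1+\varepsilon,\alpha)-\phi(1,\alpha)}\varepsilon\le z\le\frac{\phi(1,\alpha)-\phi(1-\varepsilon,\alpha)}\varepsilon\le\kappa(Q_-).$$

As $\varepsilon\to0$, the matrices $Q_\pm$ stay in a compact sublevel set of $\kappa$ and accumulate only in $\mathcal M$. This proves the first half of (11). The second half follows in the same way from concavity in $n$.

By Lemma A.2, we can choose $t_D\le\sqrt D$ such that $\delta\to0$ in the model $(D,N,t_D)$. We work in this model, so that $\mathcal F=(\mathcal D,S)$. Lemmas A.1 and A.3, together with (11), give

$$\limsup_D\mathbb E\,\Phi(Q_{\mathcal F})\le\limsup_D\big(\partial_d\mathcal I+\alpha\,\partial_n\mathcal I\big)\le\min\Phi+\eta. \tag{12}$$

If $\mathcal M=\{Q^\star\}$, this forces $Q_{\mathcal F}\to Q^\star$ in probability. Since $\delta\to0$, we obtain

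$$U_1U_2^\top\longrightarrow Q^\star\quad\text{in probability}. \tag{13}$$

### B.4 Removing the side information

Let $\hat y=\langle g(A_1U_1x)\rangle$ for a fresh input $x$. Let $\hat y_0$ and $T_0$ be the analogues of $\hat y$ and $T$ given $\mathcal D$ alone.

**Lemma B.3.** *We have $\limsup_D\mathbb E\big[\|\hat y-\hat y_0\|^2+\|T-T_0\|^2\big]\le C(1+\Delta)\,\eta$, with $C$ independent of $\Delta$.*

*Proof.* By Lemma A.1, $I(v;S\mid\mathcal D)$ is the difference between the values of $\partial_d\mathcal I$ at $t=t_D$ and at $t=0$. By (10), $I(y;S\mid x,\mathcal D)$ is the difference between the values of $\partial_n\mathcal I$ at $t=0$ and at $t=t_D$. Hence (11) gives

$$\limsup_DI(v;S\mid\mathcal D)\le\eta,\qquad\limsup_DI(y;S\mid x,\mathcal D)\le\eta/\alpha .$$

For two laws $\mu,\nu$ with densities $p,q$, factor $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(\mu\|\nu)$ yield

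$$\big(\mu(\varphi)-\nu(\varphi)\big)^2\le2\big(\mu(\varphi^2)+\nu(\varphi^2)\big)\,\mathrm{KL}(\mu\|\nu). \tag{14}$$

Apply (14) to the laws of $y$ given $(x,\mathcal F)$ and given $(x,\mathcal D)$, with $\varphi(y)=(\hat y-\hat y_0)\cdot y$. After dividing by $\|\hat y-\hat y_0\|^2$ and averaging, we get

$$\mathbb E\|\hat y-\hat y_0\|^2\le4\big(\sup\|g\|^2+\Delta\big)\,I(y;S\mid x,\mathcal D).$$

Next apply (14) to the laws of $v$ given $\mathcal F$ and given $\mathcal D$, with $\varphi(v)=v^\top Bv$ and $B=T-T_0$ held fixed. The two means differ by $\frac D{D-P}\|B\|^2$. Both laws are mixtures of the laws of $v$ given $U$. Under any of the latter, with $\Pi=\mathbf 1-U^\top U$, the second moment of $\varphi$ is

$$\frac{D(D+2)}{(D-P)(D-P+2)}\Big[(\operatorname{Tr}\Pi B)^2+2\|\Pi B\Pi\|^2\Big]\le C\|B\|^2.$$

The inequality holds because $\operatorname{Tr}B=0$, so that $|\operatorname{Tr}\Pi B|=|\operatorname{Tr}U^\top UB|\le\sqrt P\|B\|$. Therefore $\mathbb E\|B\|^2\le C\,I(v;S\mid\mathcal D)$. $\square$

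### B.5 The errors

Assume that $\mathcal M=\{Q^\star\}$, and give the true parameters $(A,U)$ the index $0$. By Bayes' rule they are exchangeable with the posterior samples. By (8) and (13), $A_i\to\mathbf 1$ and $U_iU_j^\top\to Q^\star$ in probability for distinct $i,j\in\{0,1,2\}$.

Expanding the squares, both $\mathbb E_x\|g(AUx)-\hat y\|^2$ and $\|U^\top U-T\|^2$ take the form $\langle e_{00}-e_{01}-e_{02}+e_{12}\rangle$, with respectively

$$e_{ij}=\mathbb E_x\big[g(A_iU_ix)\cdot g(A_jU_jx)\big]\qquad\text{and}\qquad e_{ij}=\|U_iU_j^\top\|^2 .$$

In both cases $e_{ij}$ is a bounded continuous function of $(A_i,A_j,U_iU_j^\top)$ that does not depend on $D$. The two quantities therefore converge in $L^1$ to the right-hand sides of (6) and (7).

Lemma B.3 lets us replace $(\hat y,T)$ by $(\hat y_0,T_0)$, which proves (6). Finally, $W^{\star\top}W^\star/D=U^\top A^2U$ differs from $U^\top U$ by a matrix of norm $\|A^2-\mathbf 1\|$. This tends to $0$ in $L^2$ by (8), and so does the difference of the conditional means. This proves (7) and completes the proof of Theorem 2.1. $\blacksquare$

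## Appendix C. Proof of Corollary 2.2

Let $Q\prec\mathbf 1$. By data processing and the lower semicontinuity of mutual information, $I(\xi;Y)$ increases to its noiseless value as $\Delta\downarrow0$. That value is at most $-\frac M2\log\det(\mathbf 1-Q)$.

Hence $\Phi_\Delta\downarrow\Phi_0$ and $\min\Phi_\Delta\downarrow\inf\Phi_0$. Minimizers of $\Phi_\Delta$ thus form minimizing sequences of $\Phi_0$, and $\mathcal M$ shrinks to $\{Q^\star\}$. If $\mathcal M$ is a single point for all small $\Delta$, we conclude by Theorem 2.1, since the limits in (6) and (7) are continuous in $Q^\star$.

If instead $Q^\star\prec\mathbf 1$, then $\eta\to0$ and $\inf\Phi_0$ is finite. By (12),

$$\limsup_D\mathbb E\,\Phi_0(Q_{\mathcal F})\le\min\Phi_\Delta+\eta\ \xrightarrow[\Delta\to0]{}\ \inf\Phi_0 .$$

So (13) holds in the iterated limit, and the bound in Lemma B.3 vanishes. Section B.5 then applies unchanged. $\square$

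## Appendix D. Proof of Proposition 2.3

Put $\Psi(Q)=I(\xi;Y)=H(0)-H(Q)$. This function is non-decreasing in the positive semidefinite order, because increasing $Q$ amounts to conditioning on a further independent Gaussian summand of the argument of $g$.

### D.1 The concave case

Let $f^\star=\sup_Q\inf_{\hat Q}f$. For any $\hat Q$, the choice $Q=\hat Q(\mathbf 1+\hat Q)^{-1}$ makes $\Lambda$ vanish, so $\inf_Qf(Q,\hat Q)\le f^\star$.

Now take $Q_0\in\mathcal M$ and $\hat Q_0=-2\alpha\nabla H(Q_0)\succeq0$. The convex function $f(\cdot,\hat Q_0)$ has zero gradient at $Q_0$, so its minimum is $f(Q_0,\hat Q_0)\ge f^\star$. Every element of $\mathcal M$ thus belongs to an extremizer of $\sup_{\hat Q}\inf_Qf$. If that extremizer is unique, $\mathcal M$ is the corresponding single point and Theorem 2.1 applies. $\square$

### D.2 A counterexample

Take $P=M=2$, $K=1$, and

$$g=\sqrt{\lambda\Delta}\,\gamma,\qquad\gamma(Z)=c\tanh\big(\det Z/c\big),\qquad 0.9\le\alpha\lambda\le1 .$$

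We choose $c$ large, and then $\lambda\in(0,1)$ small, so that the following three properties hold.

**(i) $\alpha\Psi(\mathbf 1)\le1$.** By (9), $\Psi(\mathbf 1)\le\frac\lambda2\mathbb E(\det Z)^2=\lambda$.

**(ii) $0\notin\mathcal M$.** At $Q=\frac12\mathbf 1$, (9) gives $\Psi/\lambda\to\frac12\operatorname{Var}\mathbb E[\gamma\mid\xi]$ as $\lambda\to0$. As $c\to\infty$, this tends to $\frac12\mathbb E(\frac12\det\xi)^2=\frac14$. Since $0.9/4>\log2-\frac12=\kappa(\frac12\mathbf 1)$, we obtain $\Phi(\frac12\mathbf 1)<\Phi(0)$.

**(iii) $0<\alpha\Psi(qee^\top)\le q^2/20$ for unit vectors $e$ and $0<q\le1$.** Rotations preserve the determinant, so we may take $e=(1,0)^\top$. Given the first row $z$ of the argument of $g$, the determinant is $\mathcal N(0,\|z\|^2)$. With $p_0$ the standard Gaussian density, the conditional density of $Y/\sqrt\Delta$ is

$$p(y\mid z)=p_0(y)\,\mathbb E\big[e^{-\lambda\gamma^2/2}\cosh(\sqrt\lambda\,\gamma y)\,\big|\,z\big]=p_0(y)\big(1+O_c(\lambda e^{c|y|})\big).$$

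It is at least $e^{-c^2/2}p_0(y)$. It is also even in $z$, so its Hermite expansion has no term of degree one. The row $z$ has correlation $\sqrt q$ with the first row of $\xi$. Bounding relative entropy by the $\chi^2$ divergence, we get

$$\Psi(qee^\top)\le\int\frac{\operatorname{Var}_\xi p(y\mid\xi)}{p(y)}\,dy\le q^2\int\frac{\operatorname{Var}_zp(y\mid z)}{p(y)}\,dy=O_c(\lambda^2)\,q^2 .$$

This gives the upper bound. For positivity, note that $\mathbb E[\gamma^2\mid\xi]$ is less than $c^2$, and tends to $c^2$ as the first row of $\xi$ grows. So $Y$ is not independent of $\xi$.

**The printed problem.** By (iii) and monotonicity, $f(\cdot,0)$ is minimized only at $Q=0$. Let $\hat Q\ne0$ have eigenvalues $r_1\ge r_2$ and top eigenvector $e$. Then

$$f(Q,\hat Q)-f(0,0)=\tfrac12\sum_{i=1}^2\big(r_i-\log(1+r_i)\big)-\tfrac12\operatorname{Tr}(Q\hat Q)+\alpha\Psi(Q).$$

In each of three cases, some $Q$ makes this negative.

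- If $r_1\le\frac12$, take $Q=2r_1ee^\top$. The value is at most $\frac12r_1^2-r_1^2+\frac15r_1^2<0$.
- If $r_1>\frac12$ and $r_2\le2$, take $Q=ee^\top$. With $s=\max(r_2,\frac12)\in[\frac12,2]$, the value is at most $\frac s2-\log(1+s)+\frac1{20}$. This is convex in $s$ and negative at both endpoints.
- If $r_2>2$, take $Q=\mathbf 1$. By (i), the value is at most $1-\log3<0$.

Hence $(0,0)$ is the unique extremizer of $\sup_{\hat Q}\inf_Qf$.

**The true error.** Choose $\alpha\in[0.9/\lambda,1/\lambda]$ at which the concave function $\phi(1,\cdot)$ is differentiable. Every $J(Q)$ with $Q\in\mathcal M$ is a supergradient there, so $\eta=0$. By (12), the distance from $Q_{\mathcal F}$ to $\mathcal M$ tends to $0$ in probability.

We have $\mathbb E\,\mathcal E_D^{\rm est}=P-\mathbb E\|T_0\|^2+o(1)$ and $\|T\|\ge\|Q_{\mathcal F}\|$. Lemma B.3 and (ii) now give

$$\limsup_D\mathbb E\,\mathcal E^{\rm est}_D\le P-\min_{Q\in\mathcal M}\|Q\|^2<P.\qquad\square$$
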